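# Manifoldron Topology: How Many Neighbors Does Simplex Trimming Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifoldron represents a class by the Delaunay simplices whose vertices are $k$-nearest neighbors of one another. We ask how large $k$ must be for this complex to have the homotopy type of the class. Čech and Rips complexes on $n$ random points succeed with $O(\log n)$ neighbors per point. In contrast, we prove that the Manifoldron needs a power of $n$ on every smooth domain of dimension at least two. In the plane, the threshold is $n^{1/17}$ for every such domain. In dimension $D\ge3$, spurious cavities persist up to $k$ of order $n^{1/(D+1)}(\log n)^{D/(D+1)}$. For positively curved convex bodies we find the sharp constant: to first order, the topology becomes correct only when trimming stops deleting anything. For a cube of dimension at least three, every $k=o(n)$ fails. The results for $D\ge3$ also apply to the Delaunay–Rips complex.

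## I. Introduction

Many learning methods describe data by a simplicial complex. The Manifoldron of Wang *et al.* [1] uses one as a classifier. It triangulates each class, removes the simplices whose vertices are not neighbors, and treats the boundary of what remains as the envelope of the class. Its main parameter is the neighbor number $k$, with default value 14.

The approximation result in [1] concerns the distance between the learned and true boundaries. It leaves open whether the learned shape has the right components, tunnels and cavities. The ablation study in [1] suggests a simple picture: a small $k$ breaks the class into pieces, a large $k$ fills its gaps, and intermediate values recover it. Since nearest-neighbor graphs become connected at $k\asymp\log n$, one expects recovery to begin there. *Where does it actually begin?*

We show that it begins much later, for two reasons. In dimension at least three, a long Delaunay edge near the boundary can be enclosed by simplices with short edges, and deleting it leaves a cavity. In the plane this cannot happen, but neighbor ranks can disagree with lengths. A single misranked edge then leaves a hole.

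**Main contributions.** (i) For $D\ge3$, we prove a polynomial lower bound on $k$ for every smooth domain, with a constant that is sharp for positively curved convex bodies. (ii) We show that, for $D\ge3$, one exposed flat face rules out every sublinear $k$. (iii) For $D=2$, we prove that the threshold is $n^{1/17}$ for all smooth domains, convex or not.

## II. Related Work

Two bodies of work are closest to our question.

**Recovering topology from samples.** Niyogi, Smale and Weinberger [2] proved reconstruction by unions of balls. Müller and Stehlík [3] showed that the Rips complex recovers a smooth domain at all scales from $C(\log n/n)^{1/D}$ to a constant. Aaron and Bodart [4] proved that the local convex hull recovers a smooth support. A nearest-neighbor restriction of the Delaunay triangulation was proposed for support estimation in a preprint of Aaron [5], which we cite from memory and could not consult. Trimming by length gives the Delaunay–Rips complex [6]. Clémot, Digne and Tierny [7] proved a tight multiplicative interleaving of its persistent homology with that of the Rips complex. Finite examples where the two differ are known [6], [7]. We show that on dense random samples in dimension at least three, it fails throughout a polynomially wide range of scales on which the Rips complex succeeds.

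**Random Delaunay and neighbor graphs.** Logarithmic connectivity thresholds for neighbor graphs are studied in [8]. Arkin *et al.* [9] bounded the longest Delaunay edge in a ball by $O((\log n/n)^{1/(D+1)})$, with lower bounds for $D=2,3$. Our upper bound for convex bodies sharpens their empty-cap argument. We also borrow parabolic rescaling near a boundary [10], the perturbation of nearly cospherical points to alter a Delaunay complex [11], and collapsing in order of circumradius [12].

## III. The Trimmed Complex

### A. Key Objects

**Assumption 1.** The class $M\subset\mathbb R^D$, $D\ge2$, is a compact $D$-dimensional manifold with $C^2$ boundary and volume one. The sample $X$ is a Poisson process of intensity $n$ on $M$.

**Simplex trimming.** Let $k=k(n)\ge D$, and let $\rho(p)$ be the distance from a sample $p$ to its $k$-th nearest other sample (infinite if there is none). A sample $q$ is a *neighbor* of $p$ if $|p-q|\le\rho(p)$.

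**Definition 1.** A Delaunay $D$-simplex is *kept* if each of its vertices is a neighbor of every other, and is *deleted* otherwise. The union of the kept simplices is $\mathcal S_k$. A *cavity* is a bounded component of $\mathbb R^D\setminus\mathcal S_k$.

By Alexander duality, the number of cavities is the Betti number $\beta_{D-1}(\mathcal S_k)$. We write $\simeq$ for homotopy equivalence, and "whp" for probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Scales.** Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. Define $r$ and $\epsilon$ by
$$
\tfrac12\,n\omega_Dr^D=k,\qquad \epsilon=rk^{-1/(2D)}. \tag{1}
$$
Thus $r$ is the typical value of $\rho$ at the boundary.

**Counting.** We use the Mecke formula [13]. The expected number of ordered $m$-tuples of distinct samples with a given property is $n^m$ times the integral, over $M^m$, of the probability that the property holds when the tuple is added to $X$.

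### B. Regular Samples

**Definition 2.** Fix $\delta\in(0,1/10)$. The sample is *regular* in $V\subset M$ if:

- (R1) every point of $V$ is within $\epsilon$ of a sample;
- (R2) every sample $p\in V$ has $r/2\le\rho(p)\le2r$;
- (R3) every sample $p\in V$ within $\epsilon$ of $\partial M$ has $|\rho(p)-r|\le\delta r$.

**Lemma 1.** *Let $k\to\infty$ and $k=o(n)$. Uniformly in $x$, regularity in $M\cap B(x,10r)$ fails with probability at most $Ce^{-c\sqrt k}$. If $k\ge\log^3n$, the sample is regular in $M$ whp.*

*Proof.* Take an $\epsilon/2$-net of $M\cap B(x,10r)$ with $O(\sqrt k)$ points. Around a net point, the balls of radii $\epsilon/2$, $r/2+\epsilon$ and $2r-\epsilon$ have mean counts at least $c\sqrt k$, at most $(2^{1-D}+o(1))k$, and at least $(2^D-o(1))k$, respectively. If the net point is within $2\epsilon$ of $\partial M$, the balls of radii $(1\pm\delta)r\mp\epsilon$ have means $((1\pm\delta)^D+o(1))k$. Chernoff bounds give the first claim. Covering $M$ by $O(n)$ such regions gives the second. ∎

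**Lemma 2.** *For fixed $k\ge D$, the complex $\mathcal S_k$ has at least $cn$ components whp.*

*Proof.* Put $t=n^{-1/D}$, and choose $cn$ disjoint balls $B(x,4t)\subset M$. Independently and with constant probability, such a ball contains exactly $k+1$ samples, all in $B(x,t)$, and $D+1$ of them have an empty circumball inside $B(x,t)$. These $k+1$ samples are neighbors of one another and have no other neighbors. They therefore support a component of $\mathcal S_k$. ∎

By passing to subsequences and using Lemma 2, we may assume $k\to\infty$ in all proofs below.

## IV. Topological Properties of the Manifoldron

### A. Dimension Three and Higher

**Definition 3.** Let $\Gamma$ be the set of $x\in\partial M$ with positive principal curvatures $\kappa_1\le\dots\le\kappa_{D-1}$ such that $M\setminus\{x\}$ lies strictly on one side of the tangent hyperplane. For $x\in\Gamma$, put
$$
v(x)=\operatorname{vol}\Big\{(u,h):\tfrac12\textstyle\sum_i\kappa_iu_i^2\le h\le\tfrac{\kappa_1}{8}\Big\}
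=\dfrac{\omega_{D-1}}{(D+1)2^{D+1}}\,\dfrac{\kappa_1^{(D+1)/2}}{\sqrt{\kappa_1\cdots\kappa_{D-1}}}.
$$
With $v_*=\inf_\Gamma v$, define
$$
\gamma=\frac{\omega_D}{2}\Big(\frac{D-1}{(D+1)v_*}\Big)^{D/(D+1)}\in(0,\infty],\qquad L_n=n^{1/(D+1)}(\log n)^{D/(D+1)}.
$$

The set $\Gamma$ is open in $\partial M$. It is nonempty because it contains any point of $M$ farthest from the origin.

**Proposition 1** (threshold for $D\ge3$). *Let $D\ge3$, and let $g>0$ be a constant.*

1. *If $k\le gL_n$ and $g<\gamma$, then $\mathcal S_k\not\simeq M$ whp. If also $k\to\infty$, there are at least $n^c$ cavities whp.*
2. *Let $M$ be convex with all principal curvatures positive. If $k\ge gL_n$ and $g>\gamma$, then whp no simplex is deleted, so $\mathcal S_k=\operatorname{conv}X\simeq M$.*
3. *Suppose a supporting hyperplane of $M$ contains a nonempty open piece of $\partial M$. Here $M$ may also be a polyhedron. If $k=o(n)$, then $\mathcal S_k\not\simeq M$ whp. If also $k\to\infty$, there are at least $c(n/k)^{(D-1)/D}$ cavities whp.*

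For a ball in $\mathbb R^3$, the threshold is approximately $8.35\,n^{1/4}(\log n)^{3/4}$.

*Proof sketch:* Lemma 3 builds a cavity from $3D+2$ points. They fit in any boundary cap slightly longer than $r$. The main cost is that the cap must otherwise be empty, and this is also the cost of having any Delaunay edge of length $r$.

Let $(u,h)\in\mathbb R^{D-1}\times\mathbb R$ denote the point $(ru,\eta h)$, where $\eta>0$ is a vertical scale, and put $\zeta=\eta/r$. Fix $\chi>0$, $H>\chi/4$ and $0<\delta<H-\chi/4$. In these coordinates, set
$$
z_\pm=(\pm e_1/2,\ H-\chi/4),\qquad Q=\{h\ge0,\ h+\chi|u|^2<H+\delta\}.
$$

**Lemma 3** (an enclosed long edge). *Let $D\ge3$. There are $\sigma,\zeta_0>0$ and disjoint nonempty open sets $U_1,\dots,U_{3D+2}\subset Q$, fixed in the coordinates $(u,h)$ and within coordinate distance $\delta$ of $\{z_-,z_+\}$, with the following property. Suppose that $\zeta\le\zeta_0$ and that $X\subset\{h\ge0\}$ is in general position. Suppose that $X\cap Q$ consists of one point in each $U_j$, and that these points satisfy $|\rho-r|\le\sigma r$. Then $Q$ contains a cavity.*

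*Proof.* The open circumball of a $D$-simplex $T$ is $\{f_T<0\}$, where
$$
f_T=|u|^2+\zeta^2h^2-A_T(u,h)
$$
and $A_T$ is the affine function that makes $f_T$ vanish at the vertices. This function is continuous in the vertices and in $\zeta$, including at $\zeta=0$. We first work at $\zeta=0$. Let $f_*=|u|^2-(H-h)/\chi$, and let $\Pi$ be the paraboloid $\{f_*=0\}$.

**A bipyramid.** Put $a=z_-$ and $b=z_+$. For a small $\tau>0$, let $w_1,\dots,w_{D-1}\in\mathbb R^{D-2}$ be the vertices of a regular simplex with center $0$ and circumradius $\tau$. This is where $D\ge3$ is used. Take $p_0,\dots,p_{D-1}\in\Pi$ with horizontal positions
$$
u(p_0)=(-\tfrac12+\tau,\,0),\qquad u(p_i)=(-\tfrac12+\tfrac34\tau^2,\,w_i)\quad(i\ge1).
$$
For $i\ge1$,
$$
|u(p_i)|^2=\tfrac14+\tfrac14\tau^2+\tfrac9{16}\tau^4,\qquad |u(p_i)-u(b)|^2=1-\tfrac12\tau^2+\tfrac9{16}\tau^4.
$$
Hence $a,b$ are at horizontal distance $1$, and all other pairs are closer. Moreover, $p_0$ is higher than $a$, while $p_1,\dots,p_{D-1}$ have a common height lower than $a$.

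Project along $e_1$. The points $a,b$ have the same image, which is interior to the simplex formed by the images of the $p_j$. So the line $ab$ crosses $[p_0,\dots,p_{D-1}]$ transversally at a relative interior point. Strict convexity of $|u|^2$ gives $f_*<0$ there, so this point lies between $a$ and $b$. Thus
$$
sa+(1-s)b=\textstyle\sum_j\xi_jp_j,\qquad 0<s<1,\quad \xi_j>0,\quad \sum_j\xi_j=1. \tag{2}
$$
The convex hull $P$ of these $D+2$ points is a bipyramid. It is triangulated by the simplices $T_i=[a,b,p_j:j\ne i]$. None of its $2D$ facets contains both $a$ and $b$.

**Covering the facets.** Each facet $F$ has a vertex $p_j$. Its hyperplane contains several points of $\Pi$, so it is not tangent to $\Pi$. We can therefore choose distinct points $q_F\in\Pi$, each strictly beyond its facet $F$ and arbitrarily near such a $p_j$. All horizontal distances other than that of $a,b$ remain below $1$.

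**Perturbing.** Raise each $q_F$ slightly, so that $f_*(q_F)>0$. Then lower $a$ by a much smaller amount, so that $f_*(a)<0$ and $f_{T_i}(q_F)>0$ for all $i,F$. A relation of the form (2) persists. The affine function $f_{T_i}-f_*$ is positive at $a$, and vanishes at $b$ and at $p_j$ for $j\ne i$. By (2), $f_{T_i}(p_i)>0$.

With small enough perturbations, $A_T$ is as close as we wish to $(H-h)/\chi$ for $T=T_i$ and for $T=[F,q_F]$. For these simplices we may thus assume
$$
\{|u|^2\le A_T,\ h\ge0\}\subset Q. \tag{3}
$$
Finally, dilate $u$ by a factor slightly above $1$. By continuity, (3) and all the strict inequalities persist when the points range over small open sets $U_j$ and $\zeta\le\zeta_0$. For some $\sigma>0$, the Euclidean length of $ab$ then exceeds $(1+\sigma)r$, and all other distances among the $3D+2$ points are below $(1-\sigma)r$.

**The cavity.** By (3) and the inequalities for $f_{T_i}$, each $T_i$ is Delaunay. It is deleted because it contains $ab$.

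Since $q_F$ lies beyond $F$, there is a Delaunay simplex $[F,q]$ on the far side of $F$. Its open circumball omits $q_F$, and the balls through $F$ are nested on that side. Hence $q$ lies in the closed circumball of $[F,q_F]$. By (3), $q$ is one of our points, and it is not a vertex of $P$. All edges of $[F,q]$ are therefore shorter than $(1-\sigma)r$, so this simplex is kept. Thus $\partial P\subset\mathcal S_k$, and the interior of $P$ is a cavity. It lies in the convex set $Q$. ∎

*Proof of Proposition 1.* When $k\sim gL_n$, equation (1) gives
$$
nr^{D+1}\sim(2g/\omega_D)^{(D+1)/D}\log n,\qquad r^{-(D-1)}=n^{(D-1)/(D+1)+o(1)}. \tag{4}
$$

**Part 1.** Since $g<\gamma$, we can choose $x_0\in\Gamma$ and $v'>v(x_0)$ with
$$
v'(2g/\omega_D)^{(D+1)/D}<(D-1)/(D+1).
$$
Put $\eta=\max(r^2,r/k)$, so that $\zeta\to0$. At a boundary point $x$ near $x_0$, use coordinates along the principal directions and the inward normal. Then $M\subset\{h\ge0\}$, and on bounded coordinate sets $\partial M$ is the graph
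$$
h=(r^2/\eta)\big(\tfrac12\textstyle\sum_i\kappa_i(x)u_i^2+o(1)\big).
$$
Choose $H$ slightly above $\kappa_1(x_0)/8$, and then $\chi$ and $\delta$ small. For all $x$ in a fixed neighborhood of $x_0$ and all large $n$, the sets $U_j$ lie in $M$. Each has mean count at least $cnr^{D-1}\eta$, which is bounded below.

The mean count in $Q\cap M$ is $O(1)$ if $\eta=r/k$, and at most $v'nr^{D+1}$ if $\eta=r^2$. So $X\cap Q$ has the pattern of Lemma 3 with probability at least $c\exp(-v'nr^{D+1})$.

Condition on this pattern. The process outside $Q$ is unchanged, $Q$ has volume $o(r^D)$, and the pattern is within $o(r)$ of $\partial M$. The balls of radii $(1\pm\sigma)r$ around a pattern point thus have mean counts $((1\pm\sigma)^D+o(1))k$. Hence the condition on $\rho$ holds with conditional probability $1-o(1)$.

The resulting event depends only on $X\cap B(x,Cr)$. There are $cr^{-(D-1)}$ disjoint such balls. The number of cavities therefore dominates a binomial variable of mean
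$$
c\,r^{-(D-1)}\exp(-v'nr^{D+1}).
$$
This expression decreases in $r$. By (4), it exceeds a fixed positive power of $n$ whenever $k\le gL_n$. Since $\beta_{D-1}(M)$ is finite, Part 1 follows.

**Part 2.** The complexes increase with $k$, so assume $k\sim gL_n$. By (4), choose $\delta$ such that, for large $n$,
$$
v_*n\big((1-4\delta)r\big)^{D+1}\ge(1+\delta)\tfrac{D-1}{D+1}\log n. \tag{5}
$$
By Lemma 1, we may assume regularity in $M$. Let $ab$ be a Delaunay edge longer than $r/2$, and let $B(z,R)$ be an empty ball with $a,b$ on its boundary. Then $R\ge r/4$, and (R1) gives $\operatorname{dist}(z,M)\ge R-\epsilon$. So $a,b$ are within $\epsilon$ of $\partial M$. By (R2) and (R3), it suffices to exclude $|a-b|\ge(1-\delta)r$.

Let $x$ be the point of $M$ nearest to $z$, and put $t=R-|z-x|\in[0,\epsilon]$. In unscaled tangent and inward coordinates $(w,y)$ at $x$, the ball is
$$
|w|^2<(t-y)(2R-t+y). \tag{6}
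$$
Both $a$ and $b$ satisfy $0\le y\le t$, $\;t-y\ge|w|^2/(2R)$, and $y\ge(1-o(1))\kappa_1|w|^2/2$. If $|a-b|\ge(1-\delta)r$, one of them has $|w|\ge(1-\delta-o(1))r/2$. Hence
$$
t\ge(\kappa_1+1/R)(1-2\delta)^2r^2/8.
$$
Define the cap $K(x,\ell)=M\cap\{y\le\kappa_1(x)\ell^2/8\}$. A point of $K(x,(1-3\delta)r)$ has $|w|\le(1-3\delta+o(1))r/2$ and $t-y\ge(1-2\delta)^2r^2/(8R)$. It therefore satisfies (6), so this cap is empty.

Take a $\delta'r$-net of $\partial M$, and let $x'$ be a net point nearest to $x$. Within distance $2r$ of $x$, heights above the tangent hyperplanes at $x$ and $x'$ differ by $O(\delta'r^2)$. For small fixed $\delta'$, the cap $K(x',(1-4\delta)r)$ is therefore empty too.

Uniformly in $x'$, we have $\operatorname{vol}K(x',\ell)=(v(x')+o(1))\ell^{D+1}$ as $\ell\to0$. By (4) and (5), the probability that any of these $O(r^{-(D-1)})$ caps is empty tends to zero.

**Part 3.** Repeat Part 1 on the flat piece, with $\eta=r/k$ and any fixed admissible $H,\chi,\delta$. Now $Q\subset M$ has bounded mean count. Each of the $cr^{-(D-1)}$ independent trials succeeds with probability bounded below, and $r^{-(D-1)}\asymp(n/k)^{(D-1)/D}\to\infty$. ∎

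### B. The Plane

**Proposition 2** (threshold for $D=2$). *Let $D=2$.*

1. *If $k=o(n^{1/17})$, then $\mathcal S_k\not\simeq M$ whp. If also $k\to\infty$, there are at least $c\,n^{1/2}k^{-17/2}$ cavities whp.*
2. *If $k/n^{1/17}\to\infty$ and $k=o(n)$, then $\mathcal S_k\simeq M$ whp.*

*Proof sketch:* The thin triangles along the boundary get shorter as one moves inward (Lemma 4). The topology is correct unless one of them is deleted while its outer neighbor is kept (Lemma 5). Near the threshold, this has probability of order $k^{-8}$ on an arc of length $r$ (Lemmas 6 and 7). The number of such arcs is of order $(n/k)^{1/2}$.

Throughout this subsection, $k\to\infty$ and $k=o(n)$. Put $\alpha=rk^{-1/8}$, so that $\epsilon\ll\alpha\ll r\to0$. Let $\Phi$ be the signed distance to $\partial M$, positive outside $M$. It is $C^2$ near $\partial M$. The vector $\nu=\nabla\Phi$ defines the *outer* side of a nearly tangential edge.

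**Definition 4.** A Delaunay triangle is *small* if its circumradius is at most $\alpha$, and *large* otherwise. A large triangle of diameter at most $2r$ is *flat*. Its longest side is its *base*, the other sides are its *legs*, and their common vertex is its *apex*. A *defect* is an edge that is both a leg of a kept flat triangle and the base of a deleted flat triangle.

Under (R2), small triangles are kept, and every kept triangle is small or flat.

**Lemma 4.** *Assume regularity within distance $5r$ of the samples concerned.*

1. *If an empty disc $B(z,R)$ with $R\ge\alpha$ has a sample $p$ on its boundary, then $p$ is within $\epsilon$ of $\partial M$, and $(z-p)/R=\nu(p)+o(1)$.*
2. *A flat triangle has apex angle $\pi-o(1)$. Its sides make angles $o(1)$ with the tangent direction, and its circumcenter is on the outer side of each. The Delaunay triangle across its base, if there is one, has larger circumradius.*
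3. *Across each leg there is a Delaunay triangle. It is small, or it is flat with that leg as its base.*

*Proof.* Put $e=(z-p)/R$. The disc $B(p+\alpha e,\alpha)$ is empty, so (R1) gives $\Phi(p+\alpha e)\ge\alpha-\epsilon$. Thus $\Phi(p)\ge-\epsilon$. Taylor's formula gives $\alpha-\epsilon\le\alpha\,e\cdot\nu(p)+C\alpha^2$, which proves Part 1.

By Part 1, the vertices of a flat triangle lie on an arc of angle $o(1)$ of its circumcircle, with the center in direction $\nu+o(1)$. The center lies beyond the base. By the Delaunay condition, the center of the triangle across the base is still farther along the bisector. This proves Part 2.

The angle opposite a leg is acute, so the triangle lies on the outer side of that leg. By (R1) there are samples on the inner side, and hence there is a Delaunay triangle there. If it is large, Part 1 puts its circumcenter on the outer side. Its angle opposite the leg is then obtuse, so the leg is its longest side. ∎

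**Lemma 5.** *For large $n$, if the sample is regular in $M$ and there is no defect, then $\mathcal S_k\simeq M$.*

*Proof.* Let $\mathcal A$ be the alpha complex, consisting of the Delaunay simplices whose vertices lie on an empty circle of radius at most $\alpha$. It is homotopy equivalent to the union $U$ of the closed $\alpha$-discs around the samples [14].

First, $U\simeq M$. By (R1), $U\supset\{\Phi\le\alpha-\epsilon\}$. Suppose $\Phi(y)>\alpha-\epsilon$ and $|y-p|\le\alpha$ for a sample $p$. Taylor's formula gives $(y-p)\cdot\nu(y)\ge(1-o(1))\alpha$. Moving $y$ inward along the normal by at most $\epsilon$ thus brings it closer to $p$. So $U$ deformation retracts onto $M$ along normals.

Second, $\mathcal A$ is the union of the small triangles, and it contains every sample. Each sample has another within $3\epsilon$, so the edge to its nearest neighbor is in $\mathcal A$. Suppose an edge $pq$ of $\mathcal A$ lies in no small triangle. Then its Voronoi edge contains both points $z,z'$ at distance $\alpha$ from $p$ and $q$. Since $(z-p)+(z'-q)=0$, this contradicts Part 1 of Lemma 4.

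Finally, remove the kept flat triangles together with their bases, in decreasing order of circumradius. By Part 2 of Lemma 4, each removal is an elementary collapse. By Part 3 and the absence of defects, each leg either belongs to a small triangle or is later removed as a base. Hence $\mathcal S_k$ collapses to $\mathcal A$. ∎

Write $\Delta(x,y)$ for the closed disc with center $x$ and boundary point $y$. A sample $y$ is a neighbor of $x$ exactly when $\Delta(x,y)$ contains at most $k+1$ samples. Below, $|\cdot|$ also denotes area.

**Lemma 6.** *The number $W$ of defects satisfies*
$$
\mathbb E\big[W\,\mathbf 1\{X\text{ is regular in }M\}\big]\le C\,r^{-1}k^{-8}(1+kr)^7.
$$

*Proof.* Let $ab$ be a defect, with $abp$ deleted and $abq$ kept. The points $a,b$ are mutual neighbors, and $ab$ is the longest side of $abp$. So $p$ is a neighbor of both. Since $abp$ is deleted, we may label $a,b$ so that $a$ is not a neighbor of $p$.

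**Coordinates.** Let $y$ be the distance from $p$ to $\partial M$, and consider the tangent line at the nearest boundary point. Let $\ell=|a-p|\in[r/2,2r]$, and let $\phi$ be the signed angle of $ap$ with that line. Put $s=|b-p|$, and let $t$ be the distance from $q$ to the apex of $abq$. Write the apex angles of $abp$ and $abq$ as $\pi-\theta$ and $\pi-\theta'$.

The angles $\phi,\theta,\theta'$ are $o(1)$. The triangle $abq$ has the larger circumradius, and its base is at most four times as long as $ab$. The law of sines gives $\theta'\le5\theta$.

**Two discs.** Put $\Delta=\Delta(p,a)$. Put $\Delta'=\Delta(q,a)$ if the apex of $abq$ is $b$, and $\Delta'=\Delta(b,q)$ if it is $a$. In both cases $\Delta'$ contains all four points. Of the other samples, at least $k-2$ lie in $\Delta$, and at most $k-3$ lie in $\Delta'$. With $\sigma=k(s+t)/r$, we claim that
$$
n|\Delta\setminus\Delta'|\le C\sigma\theta^3,\qquad n|(\Delta'\setminus\Delta)\cap M|\ge c\sigma. \tag{7}
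$$
Take $a$ as the origin. In the direction of a unit vector $e$, the disc $\Delta(p',a)$ extends to distance $2(p'\cdot e)_+$. Suppose $p'-p$ makes an angle $\psi=o(1)$ with $p$. Then $\Delta(p,a)$ extends farther than $\Delta(p',a)$ only on an arc of directions of length $\psi$. On that arc, $p\cdot e\le\ell\psi$ and $(p-p')\cdot e\le|p'-p|\psi$. Therefore
$$
|\Delta(p,a)\setminus\Delta(p',a)|\le4\ell\,|p'-p|\,\psi^3.
$$
The inward directions at angles between $\pi/6$ and $\pi/3$ with $p$ contribute area at least $cr|p'-p|$ to $(\Delta(p',a)\setminus\Delta(p,a))\cap M$.

If the apex is $b$, take $p'=q$. Then $\psi\le6\theta$ and $|q-p|\sim s+t$. If the apex is $a$, take $p'=b$. In that case $\Delta'$ is $\Delta(b,a)$ enlarged by an annulus of width $(1-o(1))t$. This annulus meets $M$ in area at least $crt$, and meets $\Delta$ in area $O(rs\theta^3)=o(rs)$. Since $n\asymp k/r^2$, both cases give (7).

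**An empty region.** Let $E$ be the intersection of $\Delta\cap M$ with the open circumdisc of $abp$. Near $p$, the boundary is within $Cr^2$ of its tangent line. The heights of $p$ and $a$ above this line are $y\ge0$ and $y+\ell\sin\phi\ge-Cr^2$. So the middle third of $ap$ has height at least $c(y+r|\phi|)-Cr^2$. Over that third, the circumcircle is higher by at least $cr\theta$. Thus
$$
n|E|\ge ck(y/r+|\phi|+\theta)-Ckr.
$$
Put $\Omega=1+kr$. Since $n|E|\ge n|E|/\Omega$,
$$
n|E|\ge c\,k(y/r+|\phi|+\theta)/\Omega-C. \tag{8}
$$

**Probability for fixed $a,b,p,q$.** Let $N,Y,Y'$ count the other samples in $\Delta$, $\Delta\setminus\Delta'$ and $\Delta'\setminus\Delta$. A defect requires that $E$ be empty, that $N=k-3+j$ for some $j\ge1$, and that $Y\ge j+Y'$. We use
$$
\mathbf 1\{Y\ge j+Y'\}\le2^{1-j}\,2^{-Y'}(2^Y-1).
$$
Let $\xi$ and $\lambda$ be the fractions of $\Delta\cap M$ occupied by $E$ and by $(\Delta\setminus\Delta')\setminus E$. Given $N$, the samples in $\Delta\cap M$ are independent and uniform, and $Y'$ is an independent Poisson variable. The conditional probability of the requirements is therefore at most
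$$
2^{1-j}e^{-c\sigma}\big[(1-\xi+\lambda)^N-(1-\xi)^N\big]\le2^{1-j}e^{-c\sigma}N\lambda\,e^{(N-1)(\lambda-\xi)}.
$$
By (7), $k\lambda\le C\sigma\theta^3=o(\sigma)$ and $\lambda=o(1)$. Also $k\xi\asymp n|E|$. Using (8), the last bound is at most
$$
C(2/3)^j\,\sigma e^{-c\sigma}\,\theta^3\exp\!\big(-ck(y/r+|\phi|+\theta)/\Omega\big). \tag{9}
$$

**Integration.** Apply the Mecke formula. Apart from the position of $p$ along $\partial M$ and finitely many choices of orientation and apex, the measure is at most
$$
Cn^4\,dy\;\ell\,d\ell\,d\phi\;s\,ds\,d\theta\;t\,dt\,d\theta'.
$$
The bound (9) does not depend on $\ell$. The mean $\mu=n|B(p,\ell)\cap M|$ of $N$ satisfies $d\mu/d\ell\ge cnr$. For every integer $i\ge0$,
$$
\int_{r/2}^{2r}\mathbb P(N=i)\,\ell\,d\ell\le\frac Cn\int_0^\infty\frac{e^{-\mu}\mu^i}{i!}\,d\mu=\frac Cn.
$$
The integral over $(y,\phi)$ contributes $Cr\Omega^2/k^2$. The integral over $(s,t)$ contributes $C(r/k)^4$. The integral over $(\theta,\theta')$, with $\theta'\le5\theta$, contributes $C(\Omega/k)^5$. Summing over $j$ gives
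$$
Cn^3r^5k^{-11}\Omega^7\asymp r^{-1}k^{-8}\Omega^7.\qquad∎
$$

**Lemma 7.** *Suppose also that $kr\to0$. For each $x\in\partial M$ there is an event, determined by $X\cap B(x,Cr)$ and of probability at least $ck^{-8}$, on which $B(x,3r)$ contains a cavity.*

*Proof.* Put $\eta=r/k$, and use tangent and inward coordinates $(x_1,x_2)$ at $x$. Within distance $O(r)$, the boundary has height $O(r^2)=o(\eta)$.

**Five points.** Choose $a\in[0,r]\times[\eta,2\eta]$. Choose $b$ with height in $[\eta,2\eta]$ and with $b_1-a_1\in[r,\ r+r/\sqrt k]$. In the slightly rotated frame with origin $a$ and with $b$ on the first axis, choose
$$
\begin{aligned}
p&=b+s(-\cos\theta,\ \sin\theta), && s\in[\eta,2\eta],\quad k\theta\in[3,4],\\
q&=b+t(\cos\theta',\ -\sin\theta'), && t\in[\eta,2\eta],\quad k\theta'\in[1,2],\\
w&=\varrho\,e,\quad e=(\sin\psi,\ \cos\psi), && k\psi\in[\tfrac12,1],\quad 2b\cdot e<\varrho<2p\cdot e.
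\end{aligned}
$$
Here $(p-b)\cdot e=s\sin(\theta-\psi)\asymp\eta/k$, $\;(q-b)\cdot e=t\sin(\psi-\theta')\le0$, and $\varrho\asymp\eta$. Hence $w$ lies in $\Delta(p,a)$, but in neither $\Delta(b,a)$ nor $\Delta(q,a)$. Each of these three discs contains $a,b,p,q$.

All five points lie in $M$. The areas available successively to $a,b,p,q,w$, multiplied by $n$, have orders
$$
1,\qquad k^{-1/2},\qquad k^{-2},\qquad k^{-2},\qquad k^{-3}. \tag{10}
$$

**Two Delaunay triangles.** We have $\angle apb+\angle aqb<\pi-\theta+\theta'<\pi$. Also $\angle awb<\pi/2$, because $|b-w|>|b-a|$. So the open circumdiscs of $abp$ and $abq$ contain none of the five points.

Both discs have their centers on the outer side, radius at most $kr$, and a tangent of slope $O(1/k)$ at $a$. In the original frame, each therefore lies in a set
$$
\{x_2\le C\eta-(x_1-m)^2/(2kr)\},\qquad |m|\le Cr.
$$
Each also lies within $o(1)$ of $x$, where $M\subset\{x_2\ge-Cx_1^2\}$. As $kr\to0$, both discs meet $M$ only in a fixed box $Q=\{|x_1|\le Ar,\ |x_2|\le A\eta\}$, where $A$ is a constant. Take $A$ large enough that $Q$ also contains the five points. Note that $n|Q|=O(1)$.

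**Neighbor counts.** Let $I$ and $J$ be the intersection and the union of $\Delta(b,a)$, $\Delta(p,a)$ and $\Delta(q,a)$. Then $n|J\setminus I|=O(nr\eta)=O(1)$. Require of the other samples that:

- none lies in $Q\cup(J\setminus I)$;
- exactly $k-3$ lie in $I$;
- at most $k-4$ lie in $\Delta(a,q)$.

The first condition has probability at least $c$. Given it, let $Z_0,Z_1,Z_2$ be the counts in $I\cap\Delta(a,q)$, $I\setminus\Delta(a,q)$ and $\Delta(a,q)\setminus I$. They are independent Poisson variables with means of order $k$. Both $Z_0+Z_1$ and $Z_0+Z_2$ have mean $k+O(\sqrt k)$.

With probability at least $c$, the variable $Z_0$ is within $\sqrt k$ of its mean. Given such a value, Stirling's formula gives $\mathbb P(Z_1=k-3-Z_0)\ge ck^{-1/2}$, and the central limit theorem gives $\mathbb P(Z_2\le k-4-Z_0)\ge c$. So the three conditions hold with probability at least $ck^{-1/2}$.

By (10) and the Mecke formula, the expected number of such five-tuples is at least $ck^{-8}$. There are at most $5!$ of them, since each exhausts $X\cap Q$. One therefore exists with probability at least $ck^{-8}$. By Lemma 1, this remains true if we also require regularity in $M\cap B(x,10r)$.

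On this event, $abp$ and $abq$ are Delaunay. Each of $\Delta(b,a)$, $\Delta(q,a)$ and $\Delta(a,q)$ contains $a,b,q$ and at most $k+1$ samples in all, so $abq$ is kept. The disc $\Delta(p,a)$ contains $k+2$ samples, so $abp$ is deleted. In particular, $abp$ is flat, with base $ab$.

**The cavity.** Starting from $abp$, repeatedly cross legs into deleted triangles. By Lemma 4, each triangle reached is flat and is entered through its base. Its apex is within $\epsilon$ of $\partial M$ and lies horizontally between the ends of that base. So the process stays in $B(x,3r)$.

Every boundary edge of the union of these triangles is either $ab$ or a leg with a kept triangle across it. The boundary of the union thus lies in $\mathcal S_k$, and it encloses a cavity. ∎

*Proof of Proposition 2.* If $k=o(n^{1/17})$, then $kr\to0$. Apply Lemma 7 in $c/r$ disjoint balls. The number of cavities dominates a binomial variable of mean
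$$
c\,r^{-1}k^{-8}\asymp n^{1/2}k^{-17/2}\to\infty.
$$
This proves Part 1. In Part 2, the sample is regular in $M$ whp. The bound of Lemma 6 is at most
$$
C\big(n^{1/2}k^{-17/2}+r^6/k\big)\to0.
$$
So whp there is no defect, and Lemma 5 applies. ∎

## V. Discussion

### A. Comparison with Trimming by Length

Let $\mathcal D_r$ be the Delaunay–Rips complex, consisting of the Delaunay simplices of all dimensions with diameter at most $r$. Define $k$ from $r$ by (1), and assume $k\to\infty$.

For $D\ge3$, **all three parts of Proposition 1 hold for $\mathcal D_r$**. In Lemma 3, the only edge of $P$'s triangulation longer than $r$ is $ab$, so $\mathcal D_r$ contains $\partial P$ and omits its interior. The proof of Part 2 bounds the edge lengths directly. In particular, the reconstruction theorem for Rips complexes [3] does not extend to Delaunay–Rips complexes.

In the plane, trimming by length creates no defects, because legs are shorter than bases. By Lemma 1 and the proof of Lemma 5, the Delaunay triangles of diameter at most $r$ recover $M$ whp once $\log^3n\le k=o(n)$. The exponent $1/17$ is therefore due entirely to the use of neighbor ranks.

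### B. Limitations and Open Questions

- **Nonconvex classes.** For $D\ge3$, Proposition 1 does not give an upper bound for nonconvex $M$. For a round solid torus, $\gamma=\infty$. We do not know whether any sublinear $k$ recovers it.
- **The model.** We treat uniform Poisson samples in the full feature space. We read the trimming rule of [1] as requiring mutual neighbors. Other rules may have other thresholds.
- **Prediction accuracy.** The cavities of Lemmas 3 and 7 are thin and close to $\partial M$, so they are compatible with accurate classification. They matter when the envelope is interpreted as the shape of the class. The planar threshold also grows too slowly to matter much at practical sample sizes.

## VI. Conclusion

Simplex trimming needs polynomially many neighbors to recover the topology of a smooth class. The threshold is of order $n^{1/17}$ in the plane. In higher dimensions it is $\gamma\,n^{1/(D+1)}(\log n)^{D/(D+1)}$ for positively curved convex bodies, no smooth domain has a threshold of smaller order, and an exposed flat face defeats every sublinear choice.
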